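# Quasi-linear algorithms and lower bounds for branch-free multicomponent fused multiply-add with unbounded exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-word number is an unevaluated sum of $K$ floating-point numbers. Kouya recently gave branch-free fused multiply-add (FMA) algorithms for $K=2,3,4$, by a construction whose cost grows like $K^3$. We study the cost for general $K$. Programs are fixed sequences of additions, subtractions, multiplications and TwoProd operations, in binary round-to-nearest arithmetic with precision $p\ge8$, unit roundoff $u=2^{-p}$ and unbounded exponents.

For $K\le2^{p-1}$ we give an FMA with $O(K\log K)$ operations, non-overlapping output, and error at most $u^K|xy+c|/(1-2u)+3u^{2K}|xy|$. It is accurate to the last word whenever the words of $x$ and $y$ are not too widely spaced, and we prove that this property requires $\Omega(K\log K)$ operations. Removing the second error term changes the complexity. Every program with relative error at most $1/2$ on all inputs must form $K^2$ products, while $K^2$ TwoProd operations and $O(K^2\log K)$ further operations suffice for relative error $u^K/(1-2u)$. The upper bounds are asymptotic, and no speed-up is claimed for small $K$.

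## 1 Introduction

When the hardware precision is insufficient, one remedy is to store each number as a sum of $K$ floating-point numbers, called words, and to compute with error-free transformations (EFTs). On SIMD units and GPUs, every input should go through the same sequence of instructions. This is difficult because each word has its own exponent, so the position of a word in the array does not determine which bits it holds.

Zhang and Aiken [1, 2] found branch-free addition and multiplication algorithms for $K=2,3,4$. Kouya [3] combined the two operations into FMAs of $17$, $72$ and $176$ flops, with errors bounded by $35u^2$, $187u^3$ and $822u^4$ times $|xy|+|c|$. He compared them with an "Exact FMA" of $194$, $552$ and $1178$ flops. The bound outlined for the latter has one term relative to the result and a residual of order $u^{K+1}$ relative to the inputs.

Both constructions have cubic cost when continued to larger $K$, and [3] leaves the search for cheaper ones open. The expansion multiplication algorithms known to us are at least quadratic even with branches (Section 3). This raises two questions. How must the cost of a branch-free FMA grow with $K$? Is an error bound relative to the result inherently more expensive than one relative to the inputs?

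We answer them for programs built from $+$, $-$, $\times$ and TwoProd, with an unbounded exponent range. This is the setting of the error analysis in [3]. For $p\ge8$ and $K\le2^{p-1}$, the results are as follows.

1. An FMA with residual $3u^{2K}|xy|$ takes $O(K\log K)$ flops, and only $O(K)$ of them multiply two data-dependent values (Theorem 1).
2. This order is optimal among FMAs that are accurate to the last word for factors without wide gaps (Theorem 3).
3. A result-relative error of at most $1/2$ on all inputs requires $K^2$ such products (Theorem 4). Exactly $K^2$ suffice for full $K$-word accuracy, with $O(K^2\log K)$ flops in total (Theorem 2).

Section 2 gives the algorithms and states the bounds. Section 3 compares them with earlier work, Section 4 treats division and square root, and Section 5 concludes. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

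## 2 Branch-free FMA algorithms for $K$ words

Throughout, $\mathrm{fl}$ rounds to nearest, ties to even, in binary precision $p\ge8$ with unbounded exponents. We put $u=2^{-p}$ and ignore the sign of zero. For $w\ne0$, let $\mathrm{ufp}(w)$ be the largest power of two not exceeding $|w|$, and let $\mathrm{ulp}(w)=2u\,\mathrm{ufp}(w)$. Both are $0$ at $w=0$.

An expansion $(x_0,x_1,\dots)$, whose sum is also denoted by $x$, is *non-overlapping* if

$$|x_{i+1}|\le\tfrac12\,\mathrm{ulp}(x_i)\quad\text{for all } i. \tag{1}$$

This is the QD relation of [1]. It is slightly weaker than the relation `strongly_dominates` used in [3]. The *canonical expansion* of a number $s$ is defined by $w_i=\mathrm{fl}(s-w_0-\dots-w_{i-1})$, and it satisfies (1).

A *program* is a fixed sequence of rounded additions, subtractions, multiplications and TwoProd operations on inputs, floating-point constants and earlier results. Here TwoProd$(a,b)=(\mathrm{fl}(ab),\,ab-\mathrm{fl}(ab))$ counts as two flops. There are no comparisons, bit manipulations or data-dependent addresses. A *product* is a multiplication or TwoProd in which neither factor is a constant. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute; in particular, they do not depend on $p$.

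Write $\tau=xy+c$. The proposed FMA has the following properties.

- **Operation count:** it takes $O(L\log L)$ flops, where $K\le L\le2^p$ is a parameter.
- **Error bound:** its input-relative residual is $3u^L|xy|$.
- **Non-overlapping output:** it assumes and delivers (1), so calls can be chained.
- **Commutativity:** exchanging $x$ and $y$ leaves every output word unchanged.

### 2.1 Building blocks

Table 1 lists the building blocks. The argument $\theta$ is zero or a signed power of two. Below makes a decision using rounding alone, for any ratio between its arguments. Order is therefore a comparator that preserves both values.

**Table 1.** Building blocks. Every arithmetic operation is rounded.

| block | computation | result | flops |
|---|---|---|---|
| Lead$(w)$ | $q:=(2^{p-1}+1)w$; return $q-(1-u)q$ | $\mathrm{sign}(w)\,\mathrm{ufp}(w)$ | 3 |
| Grid$(w,\theta)$ | $M:=(3\cdot2^{p-2})\theta$; return $(w+M)-M$ | a multiple of $\theta$ nearest to $w$, if $\lvert w\rvert\le2^{p-2}\lvert\theta\rvert$ | 3 |
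| Below$(w,\theta)$ | $t:=2^{p+4}\,\mathrm{Grid}(\mathrm{Lead}(w),\theta)$; return $(w+t)-t$ | $w$ if $\lvert w\rvert<\lvert\theta\rvert$, otherwise $0$ | 9 |
| Order$(a,b)$ | $a':=\mathrm{Below}(a,\mathrm{Lead}(b))$; $b':=\mathrm{Below}(b,2\,\mathrm{Lead}(a))$; return $((a-a')+(b-b'),\ a'+b')$ | $a,b$ in order of non-increasing ufp | 29 |

We also use *short integers*. These have $O(p)$ bits and are stored as $O(1)$ floating-point digits, each multiplied by a common *unit* $\sigma$, a signed power of two. Arithmetic on them takes $O(1)$ flops (Lemma 2). The unit may depend on the data, and it is never inverted.

### 2.2 Design of the normalization

For every $n$ there is a sorting network with $O(n\log n)$ comparators [4]. With Order as the comparator, it sorts floating-point numbers by ufp and puts the zeros last.

After sorting, one pass with an eight-word accumulator is enough. A word leaves the accumulator once all remaining terms together are too small to endanger (1).

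**Algorithm 1: Normalize.** Input: $n$ arbitrary floating-point numbers.

1. Sort them by non-increasing ufp into $g_1,\dots,g_n$. Put $g_{n+1}:=0$ and $w_0=\dots=w_7:=0$.
2. For $j=1,\dots,n+1$:
   - put $\sigma:=u\,\mathrm{Lead}(g_j)$;
   - for $i=0,\dots,7$, put $w_i':=\mathrm{Below}(w_i,u^{-7}\sigma)$ and append $w_i-w_i'$ to the output list;
   - let $(w_0,\dots,w_7)$ be the canonical expansion of $g_j+\sum_iw_i'$, computed with short integers in the unit $\sigma$.
3. Sort the output list by non-increasing ufp.

**Proposition 1.** *For $2\le n\le2^{4p-2}$, Algorithm 1 returns a non-overlapping expansion of the exact sum of its inputs. It takes $O(n\log n)$ flops and no products.*

### 2.3 The quasi-linear FMA (proposed)

Let $\tilde x$ be $x$ with all words of magnitude below $u^L\mathrm{ufp}(x_0)$ removed, and define $\tilde y$ likewise. The algorithm moves each remaining word to an array position determined by its magnitude. The product $\tilde x\tilde y$ then becomes a convolution. The addend $c$ is used in full, whatever its scale.

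**Algorithm 2: $K$-word FMA with parameter $L$.** Input: non-overlapping $K$-word numbers $x,y,c$.

1. Put $\sigma_x:=\mathrm{Lead}(x_0)$. Put $v_i:=x_i-\mathrm{Below}(x_i,u^L\sigma_x)$ for $i<K$, and $v_i:=0$ for $K\le i\le L$.
2. For $k=\lfloor\log_2L\rfloor,\dots,0$:
   - put $m_i:=\mathrm{Below}(v_i,\,2u^{i+2^k}\sigma_x)$ for all $i$;
   - then put $v_i:=(v_i-m_i)+m_{i-2^k}$ for all $i$, with $m_i=0$ for $i<0$.
3. Convert $u^{-d-2}v_d$ to a short integer $I_d$ in the unit $\sigma_x$, for $0\le d\le L$.
4. Obtain $\sigma_y$ and $J_0,\dots,J_L$ from $y$ in the same way.
5. Compute $C_k=\sum_dI_dJ_{k-d}$ for $0\le k\le2L$ by a fixed-point FFT, as short integers in the unit $\sigma_x\sigma_y$.
6. Apply Algorithm 1 to the words of $c$ and the canonical words of all $\sigma_x\sigma_yC_ku^{k+4}$. Return the first $K$ words.

**Theorem 1.** *Let $2\le K\le L\le2^p$. Algorithm 2 takes $O(L\log L)$ additions, subtractions and multiplications, of which $O(L)$ are products. Its output $z$ is symmetric in $x$ and $y$, and consists of the first $K$ words of a non-overlapping expansion of $\tilde x\tilde y+c$. In particular,*

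$$|z-\tau|\le\frac{u^K}{1-2u}\,|\tau|+3u^L|xy|. \tag{2}$$

*If $\tilde x=x$ and $\tilde y=y$, the second term can be omitted, and*

$$|z-\tau|\le\frac{\mathrm{ulp}(z_{K-1})}{2(1-u)}. \tag{3}$$

With $L=2K$, the first term of (2) dominates until about $Kp$ bits have cancelled.

### 2.4 The result-relative FMA: algorithm and error bound

To remove the residual for all inputs, we keep the expansion and symmetrization steps of the Exact FMA of [3], and replace its sweeps by Algorithm 1.

**Algorithm 3: Result-relative FMA.**

1. Compute $(P_{ij},E_{ij}):=\mathrm{TwoProd}(x_i,y_j)$ for all $i,j<K$.
2. For $i<j$, apply TwoSum to $(P_{ij},P_{ji})$ and to $(E_{ij},E_{ji})$.
3. Apply Algorithm 1 to these terms and the words of $c$. Return the first $K$ words.

**Theorem 2.** *Let $2\le K\le2^p$. Algorithm 3 takes $K^2$ products and $O(K^2\log K)$ flops. For all inputs, overlapping or not, its output is non-overlapping, is symmetric in $x$ and $y$, and satisfies (3) and*

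$$|z-\tau|\le\frac{u^K}{1-2u}\,|\tau|.$$

### 2.5 Theoretical operation counts and lower bounds

Call a $K$-word FMA *accurate to the last word* if its output is non-overlapping and satisfies $|z-\tau|\le\mathrm{ulp}(z_{K-1})$ whenever the inputs meet these conditions:

- $x$, $y$ and $c$ are non-overlapping;
- every nonzero word of $x$ has magnitude at least $u^K\mathrm{ufp}(x_0)$, and likewise for $y$.

Algorithm 2 has this property by (3).

**Theorem 3.** *Let $K\ge2$ and $n=\lfloor K/2\rfloor$. Every program for a $K$-word FMA that is accurate to the last word has at least $\frac n2\log_3\frac n4$ operations. This remains true if general hardware FMAs $\mathrm{fl}(ab+d)$ and selections "$a$ if $s>0$, otherwise $b$" are also allowed.*

For $K\le2^p$, the cost of last-word accuracy is therefore $\Theta(K\log K)$. The next theorem shows that the residual in (2) cannot be removed at that cost.

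**Theorem 4.** *Let $K\ge2$. Suppose that a program of additions, subtractions, multiplications and TwoProd operations returns words whose sum $z$ satisfies $|z-\tau|\le|\tau|/2$ for all non-overlapping $K$-word inputs. Then it contains at least $K^2$ products.*

Thus the number of products in Algorithm 3 is exactly optimal, even if only one correct bit is wanted.

**Table 2.** Operation counts for general $K$. The first two rows continue the constructions of [3] beyond $K=4$.

| algorithm or bound | accuracy | flops | products |
|---|---|---|---|
| FMA of [3] | input-relative | $2K^3-O(K^2)$ for accumulation alone | $K(K+1)/2$ |
| Exact FMA of [3] | residual of order $u^{K+1}$ | $12K^3+O(K^2)$ | $K^2$ |
| Algorithm 2, $L=2K$ | residual $3u^{2K}$; last word | $O(K\log K)$ | $O(K)$ |
| Theorem 3 | last word | $\Omega(K\log K)$ | |
| Algorithm 3 | result-relative | $O(K^2\log K)$ | $K^2$ |
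| Theorem 4 | result-relative | at least $K^2$ | at least $K^2$ |

The first row counts the $1,4,9,\dots,(K-1)^2$ TwoSum gates at the successive weight levels.

The lower bounds have three restrictions.

- Both proofs use very widely spaced words, so they need the unbounded exponent range.
- Theorem 3 does not cover programs that guarantee only (2).
- Theorem 4 admits the hardware FMA only inside TwoProd, as in [3]. A general FMA can detect the sign of an arbitrarily small $\delta$ through $\mathrm{fl}(3(1+2u)+\delta)$, which the proof does not allow for.

## 3 Related work

Table 3 places the result among earlier algorithms for multiplying expansions.

**Table 3.** Multiplication of two $K$-word expansions.

| study | products | data-dependent control or addressing |
|---|---|---|
| Priest [5], Shewchuk [6] | $K^2$ | merging, zero elimination |
| Joldeş–Marty–Muller–Popescu [7] | $\Theta(K^2)$ | renormalization |
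| Muller–Popescu–Tang [8] | $\Theta(K^2)$ | bins chosen from exponents |
| Zhang–Aiken [2], Kouya [3] ($K\le4$) | $K(K+1)/2$ | none |
| Algorithm 2, $L=O(K)$ | $O(K)$ | none |

### 3.1 Kouya and Yang: normalization by sweeps

Kouya [9] gives a branch-free renormalizer for general $K$ and tests its non-overlapping property experimentally. Yang [10] proves non-overlap for repeated VecSum sweeps under conditions on the input and its length, at quadratic cost. Algorithm 1 takes quasi-linear time and assumes nothing about the input values. Unlike these schemes, it is not a network of TwoSum gates. Its middle pass builds on summation in exponent order with a wide accumulator, as studied by Demmel and Hida [11].

### 3.2 Schönhage–Strassen and van der Hoeven: fixed digit positions

Step 5 of Algorithm 2 is the complex-FFT method of Schönhage and Strassen [12]. Van der Hoeven [13] develops SIMD arithmetic for numbers with fixed digit positions and a separate exponent. An expansion has no such fixed positions, and our programs cannot read exponents. The new step is to convert in both directions with rounded arithmetic alone, in quasi-linear time.

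Several ingredients are known. Lead is Rump's ufp algorithm [14] without the final absolute value. Grid is a standard extraction; see Rump, Ogita and Oishi [15]. Step 2 uses the monotone routing pattern of parallel computing; see Nassimi and Sahni [16].

### 3.3 Miller, Kornerup et al., and Pippenger–Valiant: lower bounds

The closest precedent for Theorem 4 is Miller's result [17] that a strong stability requirement forces the classical number of multiplications in a matrix product. Miller treats rounding errors as arbitrary perturbations. Theorem 4 concerns actual rounding, so it covers programs that exploit EFTs or the blocks of Table 1.

Kornerup, Lefèvre, Louvet and Muller [18] used widely separated exponents to prove an impossibility result for correctly rounded sums. Lemma 3 applies that idea to programs with multiplication. The path count in Theorem 3 is the shifting-graph argument of Pippenger and Valiant [19].

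## 4 Application to division and square root

Newton's iteration with doubling word counts, as in [7], transfers Theorem 1 to these operations.

**Corollary 1.** *Let $2\le K\le2^p-3$, and let $a,b$ be non-overlapping $K$-word numbers. Non-overlapping $K$-word approximations to $a/b$ (for $b\ne0$) and $\sqrt a$ (for $a>0$), with relative error at most $2u^K$, can be computed without branches in $O(K\log K)$ flops. The starting value needs one hardware division and, for $\sqrt a$, one hardware square root.*

*Proof.* Let $F_k$ be Algorithm 2 with $k$ words and $L=k$. Its error is at most $5u^k(|xy|+|c|)$. By (4) below, truncation to $k$ words has relative error at most $2u^k$.

For division, put $e=1-br$ and iterate $r\leftarrow r+re$. For the square root, put $e=1-ar^2$ and iterate $r\leftarrow r+re/2$. An exact step replaces $e$ by $e^2$ or $(3e^2+e^3)/4$, respectively.

Suppose $|e|\le1/32$, and evaluate a step with $F_k$ for some $k\ge3$, truncating $a$ or $b$ to $k$ words. The computed $e$ is then in error by at most $20u^k$, and the new iterate by at most $26u^k|r|$. Hence the new residual has magnitude at most $e^2+100u^k$.

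The starting values $\mathrm{fl}(1/b_0)$ and $\mathrm{fl}(1/\mathrm{fl}(\sqrt{a_0}))$ give $|e_0|\le8u\le\frac12u^{1/2}$. In step $t=0,1,\dots$, use $k=\min(2^t,K+1)+2$. Stop after the first step with $2^t\ge K+1$. By induction,

$$|e_{t+1}|\le\tfrac12u^{\min(2^t,\,K+1)}.$$

Finally compute $F_{K+3}(a,r,0)$ and keep $K$ words. By (4), the total relative error is at most $2u^K$. The word counts grow geometrically, so the cost is $O(K\log K)$. ∎

## 5 Conclusions and future work

For programs of $+$, $-$, $\times$ and TwoProd with unbounded exponents and $K\le2^p$, an FMA that is accurate to the last word in the sense of Section 2.5 costs $\Theta(K\log K)$ flops. A result-relative bound on all inputs costs exactly $K^2$ products. The two kinds of error bound compared in [3] therefore have different complexities.

The constants in our upper bounds are large, especially that of the sorting network, and the algorithms have not been benchmarked. Batcher's network [20] avoids that constant at the price of another logarithmic factor.

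Three questions remain:

1. Can the factor $\log K$ in Theorem 2 be removed?
2. Does a quadratic lower bound survive unrestricted use of the hardware FMA?
3. Can a simplified Algorithm 2 compete at the lengths that fit in the binary64 exponent range?

## Appendix A. Proofs of the upper bounds

### A.1 Setting and notation

Let $(v_i)$ be non-overlapping with sum $s$. Then $|v_{i+1}|\le u|v_i|$, so $|s|\ge|v_0|(1-2u)/(1-u)$. For $k\ge1$ it follows that

$$\Bigl|\sum_{i\ge k}v_i\Bigr|\le\frac{|v_k|}{1-u}\le\min\left\{\frac{\mathrm{ulp}(v_{k-1})}{2(1-u)},\ \frac{u^k|s|}{1-2u}\right\}. \tag{4}$$

Rounding commutes with multiplication by a signed power of two $\sigma$. A routine without products can therefore be run in the unit $\sigma$: its data and its additive constants are multiplied by $\sigma$, and so are its results. It suffices to analyze $\sigma=1$. If $\sigma$ and all the data are zero, every result is zero.

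### A.2 The building blocks

**Lemma 1.** *The blocks have the results listed in Table 1. Under the condition listed for Grid, $w-\mathrm{Grid}(w,\theta)$ is a floating-point number.*

*Proof.* **Lead.** The case $w=0$ is clear, so scale to $1\le w\le2-2u$. Then $q$ is an integer with $2^{p-1}+1\le q\le2^p$. Since $\frac12<uq\le1$, we have $\mathrm{fl}((1-u)q)=q-1$, and the result is $1$.

**Grid.** For $\theta=0$ the block returns $w$. Otherwise scale to $\theta=1$. Then $w+M$ lies in $[2^{p-1},2^p]$, where the floating-point numbers are the integers, and subtracting $M$ is exact. If $\mathrm{ulp}(w)\ge1$, the remainder $w-\mathrm{Grid}(w,1)$ is zero. Otherwise it is a multiple of $\mathrm{ulp}(w)$ of magnitude at most $|w|$, and so is representable.

**Below.** Put $g=\mathrm{Lead}(w)$ and $r=\mathrm{Grid}(g,\theta)$. If $|w|<|\theta|$, then $|g|\le|\theta|/2$. Since $M/\theta$ is even, $r=0$, and the result is $w$.

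Now let $|w|\ge|\theta|$. If $\theta=0$ or $|g|\le2^{p-2}|\theta|$, then $r=g$. Otherwise $|M|\le\frac32|g|$, so the addition in Grid errs by at most $\frac52u|g|$, and $|r|\ge|g|/2$. In each case $|t|\ge2^{p+2}|w|$. Hence $\mathrm{fl}(w+t)=t$, and the result is $0$.

**Order.** If $a,b\ne0$, then $(a',b')=(a,0)$ when $\mathrm{ufp}(a)<\mathrm{ufp}(b)$, and $(a',b')=(0,b)$ otherwise. If either input is zero, then $a'=b'=0$. ∎

### A.3 Short integers

Put $B=2^{\lfloor p/2\rfloor-1}$, so that $B\ge2^{p/3}$ and $B^2\le2^{p-2}$. A short integer is an integer $I$ with $|I|\le2^{30p}$. In the unit $\sigma$, it is stored as $\sigma d_0,\dots,\sigma d_{m-1}$, where $m=100$ and the $d_j$ are the base-$B$ digits of $I\bmod B^m$.

**Lemma 2.** *Each of the following takes $O(1)$ flops, provided that the integers involved are short:*

*(a) addition, subtraction, multiplication by an integer constant, and floor division by a constant power of two;*

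*(b) multiplication of integers in units $\sigma$ and $\sigma'$, with the result in the unit $\sigma\sigma'$;*

*(c) conversion of a floating-point number $\sigma I$ to the short integer $I$;*

*(d) conversion of $I$ to the canonical expansion of $\sigma I$.*

*Only (b) uses products.*

*Proof.* Let $v$ be an integer with $|v|\le B^2$, and let $D$ be a power of two with $2\le D\le B$. Then $v-(D-1)/2$ is representable, and

$$\lfloor v/D\rfloor=D^{-1}\,\mathrm{Grid}\bigl(v-(D-1)/2,\ D\bigr).$$

This gives carries and remainders. Schoolbook arithmetic modulo $B^m$, with a carry after each digit operation, is a fixed sequence of operations on integers of magnitude at most $B^2$. All these operations are exact. The top digit gives the sign as a flag $\phi\in\{0,1\}$, and hence also sign extension and comparisons. This proves (a). For (b), the digit products carry the unit $\sigma\sigma'$, and we accumulate them in that unit.

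For (c), start with $v=I$. For $j=m-1,\dots,0$, put $t_j=\mathrm{Grid}(v,B^j)$ and subtract $t_j$ from $v$. Before step $j$ we have $|v|\le B^{j+1}$, so Lemma 1 applies, and the final remainder is zero. The integers $t_j/B^j$ have magnitude at most $B$. One carry pass turns them into digits.

For (d), note that $\mathrm{Below}(w,4B^m\phi)=\phi w$ whenever $|w|<4B^m$. We can therefore compute $O(1)$ candidates of that size and select one by flags. In particular, we may assume $I\ge0$.

Let $j$ be the least index for which $H_j=\lfloor I/B^j\rfloor$ is below $2^p$. Adding the terms $d_kB^k$ from $k=m-1$ down to $k=j$ gives $H_jB^j$ exactly. If $j=0$, this is $I$.

Otherwise $I\ge2^pB^{j-1}$. In this range all rounding midpoints are multiples of $B^{j-1}$. With $\phi$ the flag for $I\bmod B^{j-1}\ne0$, we therefore have

$$\mathrm{fl}(I)=\mathrm{fl}\bigl(H_jB^j+(d_{j-1}+\phi/2)B^{j-1}\bigr).$$

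Both summands are floating-point numbers. Compute the candidate for every $j$ and select the correct one. Then subtract $\mathrm{fl}(I)$ from $I$, using (c) and (a), and repeat. Each remainder is an integer of magnitude at most $u$ times the previous one, so 31 repetitions suffice. ∎

### A.4 Proof of Proposition 1

**The accumulator is exact.** Consider step $j$ with $g_j\ne0$. The unit $\sigma$ divides $g_j$ and all earlier units, because the inputs are sorted. Rounding preserves divisibility by a power of two, so $\sigma$ divides every $w_i$. The retained words are non-overlapping and smaller than $2^{7p}|\sigma|$. Thus $(g_j+\sum_iw_i')/\sigma$ is an integer of magnitude below $2^{7p+2}$. Lemma 2 applies, and eight canonical words represent this sum exactly.

If $g_j=0$, all words are output and the accumulator becomes zero. This happens at step $n+1$ at the latest. Hence the output list has the exact sum of the inputs.

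**The output is non-overlapping.** At each step, the nonzero words that leave form an initial segment of a canonical expansion. So a nonzero word $w$ output at step $j$ equals $\mathrm{fl}(\alpha)$, where $\alpha$ is $g_1+\dots+g_{j-1}$ minus all words output before $w$. If the next nonzero word is output at step $k\ge j$, it equals $\mathrm{fl}(\alpha')$, where

$$\alpha'=(\alpha-w)+g_j+\dots+g_{k-1}.$$

Put $h=\frac12\mathrm{ulp}(w)$. Then $|\alpha-w|\le h$ and $|w|<2h/u$. Since $w$ was output at step $j$, we also have $\mathrm{ufp}(g_j)\le u^6|w|$. Therefore

$$|g_j+\dots+g_{k-1}|\le2n\,\mathrm{ufp}(g_j)<4nu^5h\le uh.$$

Thus $|\alpha'|<(1+u)h$. As $h$ is a power of two, $|\mathrm{fl}(\alpha')|\le h$.

The nonzero output words therefore satisfy (1) and have strictly decreasing ufp. The last sort preserves their order and moves the zeros to the end. The two sorts take $O(n\log n)$ flops and the pass takes $O(n)$. None of them uses a product. ∎

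### A.5 Proof of Theorem 1

If $x=0$ or $y=0$, step 5 yields only zeros, as it should. We analyze steps 1–5 for nonzero factors, scaled so that $\sigma_x=\sigma_y=1$.

**Routing.** For each retained word $x_i$, define $d_i$ by $2u^{d_i+1}\le|x_i|<2u^{d_i}$. Then $d_0=0$, $d_{i+1}\ge d_i+1$ and $d_i\le L$. The displacements $\delta_i=d_i-i$ are therefore non-decreasing and lie in $[0,L]$.

We claim that after stage $k$ of step 2, the word $x_i$ is at position

$$i+2^k\lfloor\delta_i/2^k\rfloor.$$

The formula holds initially with $k=\lfloor\log_2L\rfloor+1$. In stage $k$, the word $x_i$ at position $q$ moves exactly when $d_i\ge q+2^k$. By induction, this means that bit $k$ of $\delta_i$ is set. The resulting positions are strictly increasing in $i$, so no two words collide and every addition is exact. This proves the claim, and $x_i$ ends at position $d_i$.

A word at position $d$ is now a multiple of $u^{d+2}$ and has magnitude below $2u^d$. Hence $I_d$ is an integer with $|I_d|<2^{2p+1}$, and the same holds for $J_d$. We obtain

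$$\tilde x\tilde y=\sum_{k=0}^{2L}C_ku^{k+4},\qquad|C_k|\le2^{5p+3}.$$

**Convolution.** Let $N$ be the least power of two above $2L$, so $N\le2^{p+2}$. Use radix-2 FFTs of length $N$ with $f=7p+15$ fractional bits. Truncate the real and imaginary parts of the roots of unity toward zero, and round each complex multiplication to $f$ fractional bits. Each of these errors has modulus at most $2^{1-f}$, and the truncated roots have modulus at most $1$.

Suppose that the exact values in a transform are bounded by $V\ge1$. One butterfly stage changes an error bound $e$ into at most $2e+2^{2-f}V$. A whole transform therefore changes it into at most $N(e+2^{2-f}V)$. We apply this as follows.

- In the forward transforms, $V=2^{3p+3}$ and $e=0$. The resulting error is at most $2^{4p+7-f}$.
- The pointwise products then have error at most $2^{7p+12-f}$.
- In the inverse transform, $V=2^{7p+8}$. After division by $N$, the error is below $2^{7p+13-f}=1/4$.

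Rounding to the nearest integer thus gives every $C_k$ exactly. All scaled intermediate values are short integers. By Lemma 2, the cost is $O(L\log L)$. Products occur only in $\sigma_x\sigma_y$ and in the $N$ pointwise multiplications.

**Normalization and error.** Each $C_k$ has at most six canonical words. Step 6 therefore normalizes $6(2L+1)+K\le2^{4p-2}$ numbers, and Proposition 1 applies. This list is unchanged when $x$ and $y$ are exchanged, so the output is symmetric.

Put $\tilde\tau=\tilde x\tilde y+c$ and $\eta=u^L/(1-2u)$. The first removed word of $x$ is smaller than $u^L|x_0|$. The estimates of Section A.1 give $|x-\tilde x|\le\eta|x|$, and likewise for $y$. Hence $|\tilde\tau-\tau|\le(2\eta+\eta^2)|xy|$.

Applying (4) to the expansion of $\tilde\tau$ gives

$$|z-\tau|\le\frac{u^K}{1-2u}|\tau|+\Bigl(1+\frac{u^K}{1-2u}\Bigr)(2\eta+\eta^2)|xy|.$$

Since $u\le2^{-8}$, this implies (2). If no word is removed, then $\tilde\tau=\tau$, and (4) gives the remaining claims. ∎

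### A.6 Proof of Theorem 2

The $2K^2+K\le2^{4p-2}$ terms have exact sum $\tau$. The outputs of TwoSum do not depend on the order of its inputs, so the list after step 2 is symmetric in $x$ and $y$. Apply Proposition 1 and (4). The only products are those of step 1. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Separation of scales

Let $\varepsilon$ tend to $0$ through powers of two. We use inputs of the form $m\varepsilon^\alpha$, where the floating-point number $m$ and the integer $\alpha\ge0$ are fixed. For $m\ne0$, call $m$ the *coefficient* and $\alpha$ the *degree*. Nonzero constants have degree $0$.

**Lemma 3.** *Fix a program and such inputs. For all sufficiently small $\varepsilon$, every computed value has the same form, with coefficient and degree independent of $\varepsilon$. The following rules hold.*

*(a) A sum of two nonzero values of different degrees equals the value of lower degree. For equal degrees, the sum is $\mathrm{fl}(m+m')\varepsilon^\alpha$. Differences behave correspondingly.*

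*(b) A multiplication gives $\mathrm{fl}(mm')\varepsilon^{\alpha+\alpha'}$. The second output of TwoProd is $(mm'-\mathrm{fl}(mm'))\varepsilon^{\alpha+\alpha'}$.*

*(c) If the extra operations of Theorem 3 are allowed, a nonzero $\mathrm{fl}(ab+d)$ has the degree of $ab$ or of $d$, and a selection returns one of its operands.*

*In particular, every degree is a sum of input degrees.*

*Proof.* Use induction along the program. Rounding commutes with multiplication by $\varepsilon^\alpha$, and $\mathrm{fl}$ is constant near each nonzero floating-point number. This gives (a) and (b).

For (c), $\mathrm{fl}$ is constant on a sufficiently short open interval on either side of any nonzero real number. Also, the sign tested by a selection does not depend on $\varepsilon$. Only finitely many smallness conditions on $\varepsilon$ arise. ∎

### B.2 Proof of Theorem 3

We may assume $n\ge4$. For $s=0,\dots,n-1$, run the program on

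$$x=(1,u^2,\dots,u^{2(s-1)},0,\dots),\quad y=(1,0,\dots),\quad c=(\varepsilon^n,\dots,\varepsilon^{2n-1},0,\dots).$$

Here $x$ has $s$ nonzero words, all of degree $0$. These inputs meet the conditions of last-word accuracy.

**The output is forced.** The value $\tau$ is a sum of $s+n\le K-1$ powers of two $t_0,t_1,\dots$, with $t_{k+1}\le u^2t_k$. We show by induction that $z_k=t_k$ for $k<s+n$.

The remainder $\rho=\tau-z_0-\dots-z_{k-1}$ lies in $[t_k,(1+2u^2)t_k]$. Non-overlap and last-word accuracy give

$$|\rho-z_k|\le|z_{k+1}|\Bigl(\frac1{1-u}+2u\Bigr)\le\tfrac34\,\mathrm{ulp}(z_k).$$

The only floating-point number $z_k$ satisfying this inequality is $t_k$. Therefore $z_{s+j}$ has degree $n+j$ for $0\le j<n$.

**Disjoint paths.** Every positive degree is at least $n$, so $n+j$ is not a sum of two positive degrees. By Lemma 3, each computed value of degree $n+j$ has an operand of that degree. Following such operands backward gives a path from the input $c_j$ to the output $z_{s+j}$. For fixed $s$, these $n$ paths are disjoint, because their values have different degrees.

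**Counting.** Count the two outputs of TwoProd as separate operations. Every operation has at most three operands. Hence at most $3^d$ inputs can reach a given output through at most $d$ operations.

Take $d=\lfloor\log_3(n/4)\rfloor$. The $n^2$ pairs $(j,s)$ give distinct input–output pairs and involve fewer than $2n$ outputs. So at most $n^2/2$ of the paths have length at most $d$, and the total length of all paths is at least $\frac{n^2}2\log_3\frac n4$. For some $s$, the disjoint paths therefore contain at least $\frac n2\log_3\frac n4$ operations. ∎

### B.3 Proof of Theorem 4

We construct $K^2$ test inputs. In test $(i,j)$, everything larger than $x_iy_j$ cancels. We then show that the program cannot distinguish the tests when it chooses which words to multiply.

**Cancellation patterns.** Put $R=2K^2$. Fix $0\le i,j<K$, put $h=\max(i+1,2)$, and define, for $0\le k,l<K$,

$$a_k=\begin{cases}k&(k\le i),\\R-K+k&(k>i),\end{cases}\qquad
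b_l=\begin{cases}h\lfloor l/2\rfloor+(l\bmod2)&(l\le j),\\R-K+l&(l>j).\end{cases}$$

Both sequences are strictly increasing and lie in $[0,R]$. Put $e=a_i+b_j$, so $e\le K^2$. If $k>i$ or $l>j$, then $a_k+b_l>e$. It follows that

$$a_k+b_l=e\quad\text{only for }(k,l)=(i,j). \tag{5}$$

Consider the polynomial $\bigl(\sum_kt^{a_k}\bigr)\bigl(\sum_l(-1)^lt^{b_l}\bigr)$. Its part of degree at most $e$ is

$$Q(t)=(1+t+\dots+t^i)\sum_{l\le j}(-1)^lt^{b_l}.$$

For $i=0$, this has $j+1$ terms. For $i\ge1$, the identity $(1+t+\dots+t^i)(1-t)=1-t^h$ makes it telescope. With $M=\lceil j/2\rceil$,

$$Q(t)=\begin{cases}1-t^{hM}&(j\text{ odd}),\\1+t^{hM+1}+\dots+t^{hM+i}&(j\text{ even}).\end{cases}$$

In every case $Q$ has at most $K$ terms, each with coefficient $\pm1$, and its highest term is $\pm t^e$.

**The tests.** In test $(i,j)$, take

$$x_k=\varepsilon^{6R+a_k},\qquad y_l=(-1)^l\varepsilon^{9R+b_l}.$$

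Let the words of $c$ be the terms of $-\varepsilon^{15R}Q(\varepsilon)$ in order of increasing degree, with the highest term omitted and zeros appended. All three inputs are non-overlapping for small $\varepsilon$, and

$$\tau=\pm\varepsilon^{15R+e}\,(1+O(\varepsilon)). \tag{6}$$

**Values of low degree behave alike in all tests.** The degrees of the $x_k$ lie in $[6R,7R]$, and those of the $y_l$ lie in $[9R,10R]$. Every other positive degree in the computation is at least $12R$.

Give each value a *label*. A nonzero value with coefficient $m$ has the label $(m,\mathsf 1)$, $(m,\mathsf X_k)$ or $(m,\mathsf Y_l)$ if its degree is $0$, that of $x_k$, or that of $y_l$, respectively. Zero and all values of degree at least $12R$ have the label $*$.

We claim that the label at each place in the program is the same in all $K^2$ tests. This holds for inputs and constants. The order of the symbols by degree,

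$$\mathsf 1,\ \mathsf X_0,\dots,\mathsf X_{K-1},\ \mathsf Y_0,\dots,\mathsf Y_{K-1},$$

is also common to all tests. By Lemma 3, the labels of the operands determine the label of the result:

- In a sum or difference, an operand labelled $*$ has no effect on an operand with another label, and two operands labelled $*$ give $*$. All other cases follow from the common order and the coefficients.
- In a multiplication or TwoProd, the result is labelled $*$ if either factor is, or if both factors have positive degree. Otherwise one factor has degree $0$, and rule (b) determines the labels.

The claim follows by induction. In particular, an instruction that multiplies operands with symbols $\mathsf X_k$ and $\mathsf Y_l$ in one test does so, with the same $(k,l)$, in every test.

**Every pair needs its own product.** Consider test $(i,j)$. Some output word has degree $15R+e$. Otherwise, by (6), $|z/\tau|$ would tend to $0$ or to infinity, contradicting the error bound.

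Take the first value of degree $15R+e$ in the program. It is not an input or a constant. By rule (a), it is not a sum or difference. It therefore comes from a multiplication or TwoProd, and both factors have positive degree because it is the first such value. So this instruction is a product.

The degrees of its factors are at least $6R$ each, and their sum lies in $[15R,17R]$. Both are thus below $12R$. Two symbols $\mathsf X$ would give a sum of at most $14R$, and two symbols $\mathsf Y$ a sum of at least $18R$. Hence the factors have symbols $\mathsf X_k$ and $\mathsf Y_l$ with $a_k+b_l=e$. By (5), $(k,l)=(i,j)$.

Each of the $K^2$ pairs $(i,j)$ therefore has a product with symbols $\mathsf X_i$ and $\mathsf Y_j$. Since labels do not depend on the test, these are $K^2$ different instructions. ∎
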